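# Validity and Efficiency of Adaptive Sequential Kriging with Estimated Model Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sequential kriging (ASK) adds design points to a stochastic kriging metamodel until the estimated integrated mean squared error (IMSE) falls below a target $\varepsilon$. Wang and Hu (2018) proved that the target is reached when all model parameters are known, and asked whether this assumption can be removed. We remove it, both with and without gradient estimators. For any compact, continuous family of stationary covariance functions, ASK terminates however the parameters are estimated. For Matérn-type families, we let the trend, variance, correlation parameters, smoothness $\nu$, and simulation noise variances all be unknown. Under maximum likelihood estimation, the *true* IMSE at termination is $(1+o(1))\varepsilon$. ASK uses order $\varepsilon^{-d/(2\nu)}$ design points, which is optimal even among procedures that know the parameters. Without gradient estimators, its number of replications is also of optimal order. After an initial phase, the true error is monotone up to a factor $1+o(1)$.

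**Keywords:** simulation • stochastic kriging • sequential sampling • parameter estimation

## 1. Introduction

Expensive simulation models are often replaced by metamodels fitted to a limited number of runs. Stochastic kriging (SK; Ankenman et al. 2010) and its extension with gradient estimators (SKG; Chen et al. 2013) supply a mean squared error (MSE) with each prediction, which can be used to decide where to simulate and when to stop. Wang and Hu (2018) showed that this MSE is monotone in the set of design points and built the ASK procedure on that fact. Their Theorem 5 states that, with known parameters, the IMSE under ASK has a limit no larger than $\varepsilon$.

In practice ASK re-estimates its parameters at every iteration, which raises three difficulties. The criterion changes from step to step, so its reductions cannot be summed. The design depends on the responses, so estimation results for fixed sites do not apply. Finally, the plug-in MSE tends to understate the true MSE (den Hertog et al. 2006, Kleijnen and Mehdad 2016), so the procedure might stop too early. Wang and Hu raise the last concern in their Remark 4 and leave estimated parameters as an open problem in their conclusion.

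In this paper, we analyze ASK with estimated parameters. Theorem 1 establishes termination for general covariance families, including the Gaussian one. Our main result, Theorem 2, concerns Matérn-type families of unknown smoothness. It shows that the error actually incurred at termination is asymptotically equal to the target, and it determines the order of the cost. Proposition 1 gives matching lower bounds, and Corollary 2 extends monotonicity to estimated parameters in an asymptotic form. The key observation is that, before termination, each step lowers the IMSE by a fixed fraction of the *largest eigenvalue* of the error covariance operator. This property survives a small change of parameters, so the steps can be counted separately in each small region of the parameter space.

Earlier guarantees for greedy designs of this kind assume a fixed model or constrain the design. Bect et al. (2019) prove consistency of a class of one-step strategies for a given Gaussian process. Mussmann (2026) bounds the ratio of greedy to optimal risk in Bayesian linear regression with a known prior. His bound is linear in the largest signal-to-noise ratio, which is of order $1/\varepsilon$ in ASK. Zhu and Li (2026) obtain quasi-uniform IMSE designs by imposing the separation constraint of Wenzel et al. (2021). We impose no such constraint.

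Also relevant are results on estimation and plug-in prediction at sites that do not depend on the responses; see, e.g., Stein (1999), Putter and Young (2001), Kaufman and Shaby (2013), and Korte-Stapff et al. (2024). Sequential estimation has been studied in optimization, by Bull (2011) for expected improvement and by Wang (2026) for upper confidence bounds. To our knowledge, no earlier result establishes the validity of the plug-in IMSE stopping rule.

Section 2 sets up the model, and Section 3 gives deterministic bounds for SK and SKG predictors. Section 4 applies them to ASK, and Section 5 concludes. The longer proofs are in the appendix.

## 2. Stochastic Kriging with Unknown Parameters

Let $\mathscr X\subset\mathbb R^d$ be compact and convex with volume one. The norm and inner product of $L^2(\mathscr X)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $H^s=H^s(\mathbb R^d)$ is the Sobolev space. Put $\mathcal Du=u$ and $p=1$ for SK, and $\mathcal Du=(u,\nabla u)$ and $p=d+1$ for SKG. As in Theorem 5 of Wang and Hu, the response $Y=\beta+M$ has a constant trend.

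**Assumption 1.** *$M$ is a centered stationary Gaussian field with covariance function $R_\theta$, where $\theta$ lies in a compact Euclidean set $\Theta$. The covariance function of $\mathcal DM$ is jointly continuous in $\theta$ and the locations. A replication at $x$ returns $\mathcal DY(x)$ plus independent $\mathcal N(0,V(x))$ noise. The unknown measurable matrix function $V$ has eigenvalues in a known interval $[V_-,V_+]\subset(0,\infty)$.*

The true parameters are $(\beta_0,\theta_0)\in\mathbb R\times\Theta$, and $0<\varepsilon\le\min\{1,V_-\}/2$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $\varepsilon$, $\theta$, or the design. Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$.

**Assumption 2.** *One coordinate of $\theta$ is $\nu\in[\nu_-,\nu_+]$, with $\nu_->0$ for SK and $\nu_->1$ for SKG. Let $s=\nu+d/2$. Then $R_\theta(x)=\int e^{i\omega\cdot x}g_\theta(\omega)\,d\omega$, where*

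(i) $g_\theta(\omega)\asymp\langle\omega\rangle^{-2s}$;

(ii) $|\log g_\theta(\omega)-\log g_{\theta'}(\omega)|\lesssim|\theta-\theta'|+|\nu-\nu'|\log\langle\omega\rangle$;

(iii) $\big||\omega|^{2s}g_\theta(\omega)-b_\theta(\omega/|\omega|)\big|\lesssim|\omega|^{-\gamma}$ *for some $\gamma\in(0,1]$ and some jointly continuous function $b$.*

For example, the anisotropic Matérn family has $g_\theta(\omega)=a(1+\omega^\top B\omega)^{-s}$, with $a>0$ and $B$ positive definite. It satisfies (i)–(iii) on any compact set of parameters $\theta=(\nu,a,B)$, with $\gamma=1$ and $b_\theta(e)=a(e^\top Be)^{-s}$. Both assumptions are in force throughout, except that Theorem 1 needs only Assumption 1.

A *design* consists of points $x_1,\dots,x_k\in\mathscr X$, where $k\ge1$ and repeats are allowed, together with noise covariance matrices $\Lambda_i$ for the sample means. These matrices must be *admissible*, meaning that their eigenvalues lie in $[\varepsilon V_-/(2V_+),\,\varepsilon V_+/V_-]$. Let $z\in\mathbb R^{kp}$ be the vector of sample means, with mean $\beta F$ and covariance $\Sigma_\theta$. Define
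$$Q(\beta,\theta)=(z-\beta F)^\top\Sigma_\theta^{-1}(z-\beta F),\qquad \ell(\beta,\theta)=-\tfrac12\log\det\Sigma_\theta-\tfrac12Q(\beta,\theta).$$

For a finite signed measure $\mu$ on $\mathscr X$ and weights $w\in\mathbb R^{kp}$, let $\xi=(\mu,w)$ and
$$\xi(u)=\int u\,d\mu-\sum_iw_i^\top\mathcal Du(x_i),\qquad |\xi|^2=\operatorname{Var}\xi(M)+\sum_iw_i^\top\Lambda_iw_i .$$
Under Assumption 2, $\operatorname{Var}\xi(M)=\int|\hat\xi|^2g_\theta$, where $\hat\xi(\omega)=\xi(e^{i\omega\cdot})$. The *known-trend* predictor of $\int Y\,d\mu$ is $\beta\mu(\mathscr X)+w^\top(z-\beta F)$, where $w$ minimizes $|\xi|$. The *estimated-trend* predictor is $w^\top z$, where $w$ minimizes $|\xi|$ subject to $\xi(1)=0$. For point masses, these are predictors (2) and (4) of Wang and Hu.

In either version, let $P(x,y)$ be the covariance of the prediction errors. We also regard $P$ as an operator on $L^2(\mathscr X)$. Its trace $I$ is the IMSE, and $\lambda$ denotes its largest eigenvalue. Adding a point $x$ with noise matrix $\Lambda$ lowers $P(y,y')$ by
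$$\pi(y)^\top(\Pi+\Lambda)^{-1}\pi(y').\tag{1}$$
Here $\Pi$ is the covariance matrix of the error in predicting $\mathcal DY(x)$, and $\pi(y)$ is the covariance of that error with the error at $y$. The decrement is positive semidefinite and has rank at most $p$. Hence $I$ and $\lambda$ do not increase, and $I$ falls by at most $p\lambda$.

Under Assumption 2 we use the correspondence between kriging and splines (Wahba 1990). Let $H_\theta$ be the reproducing kernel Hilbert space of $R_\theta$ on $\mathbb R^d$. Its norm $\|\cdot\|_\theta$ is uniformly equivalent to that of $H^s$. For $u=a+u_0$, with $u_0\in H_\theta$ and $a\in\mathbb R$ ($a=0$ if the trend is known), set
$$q(u)=\|u_0\|_\theta^2+\sum_i\mathcal Du(x_i)^\top\Lambda_i^{-1}\mathcal Du(x_i).$$
Then $P$ is the reproducing kernel for $q$, so
$$P(x,x)=\sup_u\frac{u(x)^2}{q(u)},\qquad (f,Pf)=\sup_u\frac{(f,u)^2}{q(u)},\qquad \lambda=\sup_u\frac{\|u\|^2}{q(u)}.\tag{2}$$
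The known-trend predictor $y$ also satisfies
$$\|y-\beta\|_\theta^2+\sum_i\big|\Lambda_i^{-1/2}(\mathcal Dy(x_i)-z_i)\big|^2=Q(\beta,\theta).\tag{3}$$

## 3. Performance of SK and SKG Predictors Under Changing Parameters

The results of this section hold for arbitrary designs. We first bound the progress available in one step, and then examine the effect of changing the parameters.

### 3.1. One-Step Reduction in IMSE

Let $h=\max_{x\in\mathscr X}\min_i|x-x_i|$ be the fill distance.

**Lemma 1.** *For every design, every $\theta\in\Theta$, and either version of the predictor:*

(a) $\|u\|^2\lesssim h^{2s}\|u\|_{H^s}^2+h^d\sum_iu(x_i)^2$ *for all $u\in H^s$;*

(b) $h^{2s}\lesssim\lambda\lesssim h^d(h^{2\nu}+\varepsilon)$ *and* $I\lesssim\min\{h^{2\nu}+\varepsilon,\ \lambda^{\nu/s}\}$;

(c) $I\gtrsim k^{-2\nu/d}$;

(d) *if $I>\varepsilon$, there is a point whose addition, with any admissible noise matrix, lowers $I$ by at least $c\lambda$.*

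**Proof.** See Section A.1. □

### 3.2. Sensitivity to the Parameters

Define
$$L=\log(1/\varepsilon),\qquad \bar k=\lfloor\varepsilon^{-1-d/(2\nu_-)}\rfloor,\qquad \rho(\theta,\theta')=|\theta-\theta'|+L|\nu-\nu'|.$$

**Lemma 2.** *Let $P$ and $P'$ be the estimated-trend error covariances under $\theta$ and $\theta'$ for the same design, with $k\le\bar k$. If $\eta$ and $\varepsilon$ are sufficiently small and $\rho(\theta,\theta')\le\eta$, then*
$$\lambda\le2\lambda',\qquad I\le2I',\qquad \|P-P'\|_{\rm op}\lesssim(\eta+\varepsilon)\lambda'.$$

The *oracle* predictor $y^\circ$ is the known-trend predictor that uses $\beta_0$, $\theta_0$, and the true noise matrices $\Lambda_i$. We mark its associated quantities by $\circ$. Let
$$\Theta_\delta=\{\theta\in\Theta:\ |\nu-\nu_0|\le\delta/L,\ \ \|b_\theta-b_{\theta_0}\|_\infty\le\delta\}.$$

**Lemma 3.** *For every sufficiently small $\delta>0$ there is an $r_\delta>0$ with the following property. Suppose that $\varepsilon,\lambda^\circ\le r_\delta$ and $k\le\bar k$. Let $\hat y$ and $\hat P$ be the estimated-trend predictor and error covariance computed from some $\theta\in\Theta_\delta$ and admissible $\hat\Lambda_i$ satisfying $(1-\delta)\Lambda_i\preceq\hat\Lambda_i\preceq(1+\delta)\Lambda_i$. Then, for every $z$,*
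$$\sup_{x\in\mathscr X}\Big|\frac{\hat P(x,x)}{P^\circ(x,x)}-1\Big|\le C\delta,\qquad \|\hat y-y^\circ\|^2\le C\delta^2\lambda^\circ Q(\beta_0,\theta_0),$$
*where $C$ does not depend on $\delta$.*

Both lemmas are proved in Section A.2. Lemma 3 follows Stein's (1999) principle that low frequencies matter little for interpolation. It holds for every data vector, so it can be applied to designs that depend on the data.

## 4. Adaptive Sequential Kriging with Estimated Parameters

Fix an integer $m\ge1$ and $\kappa\in(0,1]$. All choices below are measurable functions of the data collected so far.

**Step 0.** Choose $m$ initial points and run $n_i\in[V_-/\varepsilon,\,2V_+/\varepsilon]$ replications at each. Set $k=m$.

**Step 1.** Let $\hat V_i$ be the sample covariance matrix of batch $i$, with eigenvalues truncated to $[V_-,V_+]$, and put $\hat\Lambda_i=\hat V_i/n_i$. Using these matrices, maximize the likelihood over $\mathbb R\times\Theta$ to obtain $(\hat\beta_k,\hat\theta_k)$. Let $\hat y_k$, $\hat P_k$, and $\hat I_k$ be the resulting estimated-trend predictor, error covariance, and IMSE.

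**Step 2.** Let $\tilde V_k(\cdot)$ be any estimate of $V(\cdot)$ with eigenvalues in $[V_-,V_+]$, and put $n(x)=\lceil\tilde V_k(x)_{11}/\varepsilon\rceil$. Let $G_k(x)$ be the reduction in $\hat I_k$ from adding $x$ with noise matrix $\tilde V_k(x)/n(x)$. Choose $x_{k+1}$ with $G_k(x_{k+1})\ge\kappa\sup_xG_k(x)$.

**Step 3.** Run $n_{k+1}=n(x_{k+1})$ replications at $x_{k+1}$.

**Step 4.** If $\hat I_k-G_k(x_{k+1})\le\varepsilon$, set $K=k+1$, refit as in Step 1, and return $\hat y_K$. Otherwise increase $k$ by one and go to Step 1.

**Remark 1.** For $\kappa=1$ this is the procedure of Wang and Hu with three conventions: variance estimates are truncated, initial batches have size of order $1/\varepsilon$, and the final model is refitted. Taking $\kappa<1$ allows inexact optimization. The estimate $\tilde V_k$ need not be consistent, and $V$ need not be continuous.

### 4.1. Termination of ASK

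The results of this subsection hold on every sample path. They remain true if the maximum likelihood estimates are replaced by arbitrary points $\hat\theta_k\in\Theta$.

**Theorem 1.** *Suppose that only Assumption 1 holds, and fix $\varepsilon$. If ASK is run without its stopping rule, then for every $t>0$ the number of stages with $\hat I_k>t$ is bounded by a nonrandom constant. Hence $\hat I_k\to0$, and ASK terminates after a bounded number of steps.*

**Proof.** See Section A.3. □

Call stage $i$ *active* if $m\le i\le K-2$. At an active stage, $\hat I_i>\varepsilon$. Let $h_k$ be the fill distance of the first $k$ points.

**Lemma 4.** *There is an $\eta>0$ such that the following holds for small $\varepsilon$. Let $k\le\min\{K,\bar k\}$ and $\theta^*\in\Theta$. If $j\ge1$ active stages $i<k$ satisfy $\rho(\hat\theta_i,\theta^*)\le\eta$, then*
$$h_k\lesssim j^{-1/d}\qquad\text{and}\qquad j\lesssim\varepsilon^{-d/(2\nu^*)}.$$

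**Proof.** Stars denote estimated-trend quantities computed from $\theta^*$ and the $\hat\Lambda_i$. By (1), $I_i^*$ and $\lambda_i^*$ are nonincreasing over *all* stages.

Consider one of the $j$ stages. Let $D$ and $D^*$ be the decrements (1) caused by $(x_{i+1},\hat\Lambda_{i+1})$ under $\hat\theta_i$ and $\theta^*$, respectively. Exchanging one admissible noise matrix for another changes the trace of (1) by a bounded factor. Lemma 1(d) and Step 2 therefore give $\operatorname{tr}D\gtrsim\hat\lambda_i$. Since $D$ has rank at most $p$, Lemma 2, applied to the first $i$ and the first $i+1$ points, yields
$$I_i^*-I_{i+1}^*\ge\|D^*\|_{\rm op}\ge p^{-1}\operatorname{tr}D-C(\eta+\varepsilon)\lambda_i^*\ge c\lambda_i^*\tag{4}$$
for small $\eta$ and $\varepsilon$.

Lemma 1(b) gives $\lambda_i^*\gtrsim(I_i^*)^{1+d/(2\nu^*)}$. By convexity, each of these stages thus raises $(I^*)^{-d/(2\nu^*)}$ by at least a positive constant. Since $I^*\lesssim1$, after $j'$ of them we have $I^*\lesssim(1+j')^{-2\nu^*/d}$. At the last one, $\varepsilon<\hat I_i\le2I_i^*\lesssim j^{-2\nu^*/d}$, which bounds $j$.

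Summing (4) over the last $\lceil j/2\rceil$ of these stages gives $j\lambda_k^*\lesssim j^{-2\nu^*/d}$. Hence $h_k^{2s^*}\lesssim\lambda_k^*\lesssim j^{-2s^*/d}$. □

**Corollary 1.** *For small $\varepsilon$, we have $K\le\bar k$,*
$$\varepsilon^{-d/(2\nu_+)}\lesssim K\lesssim L\varepsilon^{-d/(2\nu_-)},\qquad\text{and}\qquad h_k\lesssim(L/k)^{1/d}\quad(1\le k\le K).$$

**Proof.** Cover $\Theta$ by $O(L)$ balls of $\rho$-radius $\eta$ and apply Lemma 4 to each. This gives $\min\{K,\bar k\}\lesssim L\varepsilon^{-d/(2\nu_-)}=o(\bar k)$, which proves both upper bounds on $K$. For $k\ge2m+2$, some ball contains the estimates from at least $ck/L$ active stages before $k$, which bounds $h_k$. For smaller $k$ the bound is trivial. The lower bound on $K$ follows from Lemma 1(c) and Step 4. □

### 4.2. Validity of ASK

An event is *negligible* if its probability is $o(\varepsilon^a)$ for every $a>0$ as $\varepsilon\to0$. Put
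$$k_1=\lceil e^{\sqrt L}\rceil,\qquad k_2=\lfloor L\varepsilon^{-d/(2\nu_0)}\rfloor.$$
By Corollary 1, $k_1=o(K)$. The corollary also shows that the design fills $\mathscr X$ however poor the estimates are. This is enough to make them accurate.

**Lemma 5.** *For each $\delta>0$, outside a negligible event, $\hat\theta_k\in\Theta_\delta$ for all $k_1\le k\le\min\{K,k_2\}$.*

**Proof.** See Section A.5. □

We can now state the main result. Let $\mathrm{ISE}_k=\|Y-\hat y_k\|^2$ be the realized integrated squared error. Let $N=\sum_{i\le K}n_i$ be the total number of replications. The oracle quantities $P_k^\circ$ and $I_k^\circ$ refer to the first $k$ points chosen by ASK, with $\Lambda_i=V(x_i)/n_i$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, under either SK or SKG. For each $\delta>0$, the following hold outside a negligible event:*

(a) $(1-\delta)\varepsilon\le\mathrm{ISE}_K\le(1+\delta)\varepsilon$;

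(b) $K\asymp\varepsilon^{-d/(2\nu_0)}$ *and* $N\asymp\varepsilon^{-1-d/(2\nu_0)}$;

(c) *for all $4k_1\le k\le K$,*
$$\Big|\frac{\mathrm{ISE}_k}{I_k^\circ}-1\Big|\le\delta\qquad\text{and}\qquad\sup_{x\in\mathscr X}\Big|\frac{\hat P_k(x,x)}{P_k^\circ(x,x)}-1\Big|\le\delta.$$

*Moreover, $\mathbb EK$ and $\mathbb EN$ have the orders in (b), and the true IMSE satisfies*
$$\mathbb E\int_{\mathscr X}\big(Y(x)-\hat y_K(x)\big)^2dx=(1+o(1))\,\varepsilon .$$

**Proof.** See Section A.6. □

**Corollary 2.** *For each $\delta>0$, outside a negligible event,*
$$\mathrm{ISE}_{k'}\le(1+\delta)\,\mathrm{ISE}_k\qquad\text{and}\qquad\hat P_{k'}(x,x)\le(1+\delta)\hat P_k(x,x)$$
*for all $4k_1\le k\le k'\le K$ and all $x\in\mathscr X$.*

**Proof.** The oracle MSE is monotone by (1). Apply Theorem 2(c) with a smaller $\delta$. □

### 4.3. Efficiency of ASK

The following lower bounds are of a classical type (Plaskota 1996, Ritter 2000, Vazquez and Bect 2011). We include the short argument to cover gradients and random stopping.

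**Proposition 1.** *Suppose that a sequential procedure knows $\beta_0$, $\theta_0$, and $V$, stops almost surely, and has true IMSE at most $\varepsilon$. Let it use $K'$ points and $N'$ replications. For small $\varepsilon$, $\mathbb EK'\gtrsim\varepsilon^{-d/(2\nu_0)}$ under both SK and SKG. Under SK, also $\mathbb EN'\gtrsim\varepsilon^{-1-d/(2\nu_0)}$.*

**Proof.** Given the data, the expected error of any predictor is at least $I^\circ$ (Section A.4). The proof of Lemma 1(c) does not involve the noise, so $I^\circ\gtrsim(1+K')^{-2\nu_0/d}$.

For SK, take $J\asymp t^{-d}$ disjoint cubes of side $t\asymp(1+N')^{-1/(2s_0)}$ in $\mathscr X$, with an $L^2$-normalized rescaled bump function $u_j$ in each. If cube $j$ receives $N_j$ replications, then $q(u_j)\lesssim t^{-2s_0}+t^{-d}N_j$. Formula (2) holds for any positive noise variances, so
$$I^\circ\ge\sum_j\frac1{q(u_j)}\ge\frac{J^2}{\sum_jq(u_j)}\gtrsim(1+N')^{-\nu_0/s_0}.$$
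Jensen's inequality gives both claims. □

## 5. Conclusion

For Matérn-type models, estimating the parameters does not invalidate ASK. The true error at termination is asymptotically the target, and the number of design points has the best order available to a procedure that knows the parameters. That order is the same for SK and SKG, so gradient estimators save at most a constant factor in design points.

Theorem 2 requires a correctly specified family with power-law spectral decay. For the Gaussian correlation function we have proved only Theorem 1. We have not determined the best constants in the cost, and we do not claim that the replication rule is optimal under SKG.

## Appendix. Proofs

### A.1. Proof of Lemma 1

Write $s_\pm=\nu_\pm+d/2$ and fix an integer $r\ge s_++1$. We use two inequalities for $f\in H^r$ on a bounded Lipschitz domain. The Gagliardo–Nirenberg inequality (Adams and Fournier 2003, Theorem 5.8) gives, for all $t>0$,
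$$\sup_{\mathscr X}|f|\lesssim\|f\|^{1-d/(2r)}\|f\|_{H^r}^{d/(2r)}\le t^{-d/2}\|f\|+t^{r-d/2}\|f\|_{H^r}.$$
The sampling inequality (Arcangéli et al. 2007, Theorem 4.1) states that, for every finite $Z\subset\mathscr X$ with sufficiently small fill distance $h_Z$,
$$\|f\|^2\lesssim h_Z^{2r}\|f\|_{H^r}^2+h_Z^d\sum_{x\in Z}f(x)^2.$$

To obtain constants uniform in $s$, write $u=u_1+u_2$, where $u_1$ contains the frequencies with $\langle\omega\rangle\le1/t$. Plancherel's theorem and Cauchy–Schwarz give
$$\|u_1\|_{H^r}\le t^{s-r}\|u\|_{H^s},\qquad\|u_2\|\le t^s\|u\|_{H^s},\qquad\sup|u_2|\lesssim t^\nu\|u\|_{H^s}.$$
Consequently,
$$\sup_{\mathscr X}u^2\lesssim t^{-d}\|u\|^2+t^{2\nu}\|u\|_{H^s}^2\qquad(t>0).\tag{5}$$

*Part (a).* The claim is trivial unless $h$ is small. Take $t=h$ and let $Z$ be a maximal $h$-separated subset of the design, so that $h\le h_Z\le2h$. Sobolev embedding on disjoint balls, after rescaling, gives
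$$\sum_{x\in Z}u_2(x)^2\lesssim\|u_2(h\,\cdot)\|_{H^{s_-}}^2\lesssim h^{2\nu}\|u\|_{H^s}^2.$$
Apply the sampling inequality to $u_1=u-u_2$ and add the bound on $\|u_2\|$.

*Part (b).* Fix $\chi\in C_c^\infty$ equal to one near $\mathscr X$. A function $u=a+u_0$ agrees near $\mathscr X$ with $a\chi+u_0$, and $a^2\lesssim u(x_1)^2+\|u_0\|_{H^s}^2$. Thus
$$\|a\chi+u_0\|_{H^s}^2\lesssim q(u),\qquad\sum_iu(x_i)^2\lesssim\varepsilon q(u).$$
Part (a) and (2) now give the upper bound on $\lambda$.

Let $v=\max_xP(x,x)$, so that $v\ge I$. By (5), $v\lesssim t^{-d}\lambda+t^{2\nu}$. The choices $t=h$ and $t=\lambda^{1/(2s)}$ give the two bounds on $I$.

Some open ball of radius $h$ centered in $\mathscr X$ contains no design point. Let $u$ be a rescaled smooth bump supported in that ball and equal to one on the concentric ball of radius $h/2$. Then $q(u)\lesssim h^{-2\nu}$, and convexity of $\mathscr X$ gives $\|u\|^2\gtrsim h^d$. Hence $\lambda\gtrsim h^{2s}$ and $v\gtrsim h^{2\nu}$.

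*Part (c).* Place $2k$ disjoint open cubes of side $t\asymp k^{-1/d}$ in $\mathscr X$. At least $k$ contain no design point. Normalized bumps $u_j$ supported in these cubes are orthonormal and have $q(u_j)\lesssim t^{-2s}$. By (2),
$$I\ge\sum_j(u_j,Pu_j)\ge\sum_j1/q(u_j)\gtrsim k^{-2\nu/d}.$$

*Part (d).* Choose $x$ with $P(x,x)=v$ and put $u=P(\cdot,x)$, so that $q(u)=u(x)=v$. Using (5) with $t^{2\nu}$ a small constant multiple of $v$ gives $\|u\|^2\gtrsim v^{2+d/(2\nu)}$. Since $v>\varepsilon$, formula (1) and Cauchy–Schwarz show that adding $x$ lowers $I$ by at least
$$\frac{\|u\|^2}{v+\Lambda_{11}}\gtrsim v^{1+d/(2\nu)}\gtrsim h^d(h^{2\nu}+\varepsilon)\gtrsim\lambda.\qquad\square$$

### A.2. Proofs of Lemmas 2 and 3

We first discard very high frequencies. Let $\iota=0$ for SK and $\iota=1$ for SKG. Define $\Omega$ by $\Omega^{-2(\nu_--\iota)}=\varepsilon^2/\bar k$, so that $\log\langle\Omega\rangle\lesssim L$. We have
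$$|\hat\xi(\omega)|^2\le2\|\mu\|_{\rm TV}^2+2k|w|^2\langle\omega\rangle^{2\iota}.$$
In every model, $|\xi|^2\gtrsim\varepsilon|w|^2$. Taking $u=\chi$ in (2) shows that $\lambda$ and $P(x,x)$ are at least $c\varepsilon/\bar k$. Therefore, for all $\theta$,
$$\int_{|\omega|>\Omega}|\hat\xi|^2g_\theta\lesssim\varepsilon\big(\sigma^2\|\mu\|_{\rm TV}^2+|\xi|^2\big).\tag{6}$$
Here $\sigma^2$ may be either $\lambda$ or $P(x,x)$, and the right side may be computed in any model with the same design points and admissible noise.

**Proof of Lemma 2.** Assumption 2(ii) gives $g_\theta\le e^{C\eta}g_{\theta'}$ on $|\omega|\le\Omega$. If $\|\mu\|_{\rm TV}\le1$, then (6) implies
$$|\xi|_\theta^2\le\big(1+C(\eta+\varepsilon)\big)|\xi|_{\theta'}^2+C\varepsilon\lambda'.$$
Minimize over $w$ subject to $\xi(1)=0$. Taking point masses and integrating gives $I\le2I'$, because $\lambda'\le I'$. Taking $\mu=f\,dx$ with $\|f\|=1$ gives $\lambda\le2\lambda'$ and $(f,(P-P')f)\lesssim(\eta+\varepsilon)\lambda'$. Interchanging $\theta$ and $\theta'$ completes the proof. □

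**Proof of Lemma 3.** Subscripts $0$ and $1$ refer to the oracle and plug-in models. For a given $\mu$, let $\xi_0$ and $\xi_1$ be their optimal pairs. We consider two cases: a point mass at $x$, with $\sigma^2=P^\circ(x,x)$; and $\mu=f\,dx$ with $\|f\|=1$, with $\sigma^2=\lambda^\circ$. In both, $|\xi_0|_0\le\sigma$.

*Low frequencies.* For $\phi\in L^2(\mathscr X)$ let $R\phi=\int_{\mathscr X}R_{\theta_0}(\cdot-x)\phi(x)\,dx$. Oracle errors are uncorrelated with the data. Hence $\xi_0(R\phi)$ is the covariance of the oracle errors for $\mu$ and $\phi\,dx$, and
$$|\xi_0(R\phi)|\le\sigma\sqrt{\lambda^\circ}\,\|\phi\|.$$
Also $|\xi_0(u)|\le\sigma\|u\|_{\theta_0}$ for $u\in H_{\theta_0}$. Let $u'$ be the projection of $u$ onto the closure of $\{R\phi\}$ in $H_{\theta_0}$. Then $\mathcal D(u-u')=0$ on $\mathscr X$, so
$$|\xi_0(u)|\le\sigma\inf_\phi\big(\|u'-R\phi\|_{\theta_0}+\sqrt{\lambda^\circ}\,\|\phi\|\big).$$
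The infimum depends on the design only through $\lambda^\circ$. It is at most $\|u\|_{\theta_0}$ and tends to zero with $\lambda^\circ$.

Apply this to the real and imaginary parts of $\chi e^{i\omega\cdot}$, and put $W=\delta^{-1/\gamma}$. By dominated convergence, for small enough $r_\delta$,
$$\xi_0(1)^2+\int_{|\omega|\le W}|\hat\xi_0|^2g_{\theta_0}\le\delta^2\sigma^2.\tag{7}$$
We also take $r_\delta$ small enough that $\varepsilon\le\delta^2$ and $W\le\Omega$.

*Comparison of the models.* By Assumption 2(i) and (iii), $g_\theta\asymp g_{\theta_0}$ on $|\omega|\le\Omega$, and $g_\theta/g_{\theta_0}=1+O(\delta)$ on $W\le|\omega|\le\Omega$. Split the spectral integrals at $W$ and $\Omega$, and use (6), (7), and Cauchy–Schwarz. For every pair $\zeta$ whose measure is zero, this gives
$$|\zeta|_1\asymp|\zeta|_0,\qquad|\langle\xi_0,\zeta\rangle_1-\langle\xi_0,\zeta\rangle_0|\lesssim\delta\sigma|\zeta|_0,\qquad\big||\xi_0|_1^2-|\xi_0|_0^2\big|\lesssim\delta\sigma^2.\tag{8}$$

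Let $e$ be the pair with zero measure that evaluates $u(x_1)$ from the first batch, so that $|e|_1\lesssim1$. Put $\zeta=\xi_0-\xi_0(1)e-\xi_1$. Its measure is zero and $\zeta(1)=0$. Optimality therefore gives $\langle\xi_0,\zeta\rangle_0=\langle\xi_1,\zeta\rangle_1=0$. By (7) and (8),
$$|\zeta|_1^2=\langle\xi_0,\zeta\rangle_1-\xi_0(1)\langle e,\zeta\rangle_1\lesssim\delta\sigma|\zeta|_1.$$
Thus $\xi_0-\xi_1$ has norm $O(\delta\sigma)$ in both models.

For point masses, the last bound in (8) now proves the first claim. For $\mu=f\,dx$, let $w^{(0)}$ and $w^{(1)}$ be the weights of $\xi_0$ and $\xi_1$. Then
$$|(f,\hat y-y^\circ)|=|(w^{(1)}-w^{(0)})^\top(z-\beta_0F)|\le|\xi_0-\xi_1|_0\,Q(\beta_0,\theta_0)^{1/2}.$$
Taking the supremum over $f$ proves the second claim. □

### A.3. Proof of Theorem 1

Constants in this proof may depend on $\varepsilon$. Let
$$\varpi(a)=\sup_\theta\sup_{|x-y|\le a}\mathbb E_\theta|\mathcal DM(x)-\mathcal DM(y)|^2,$$
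which tends to zero with $a$. Predicting by the first sample mean shows that $\hat P_k(x,x)\le C$. Zero weights are feasible for predicting $Y(y)-Y(x)$, so
$$|\hat P_k(y,x)-\hat P_k(x,x)|\le\big(\hat P_k(x,x)\,\varpi(|x-y|)\big)^{1/2}.$$

Suppose $\hat I_k>t$, and choose $x$ with $\hat P_k(x,x)>t$. Then $\hat P_k(y,x)\ge t/2$ whenever $\varpi(|x-y|)\le t/4$. By (1) and Step 2, $G_k(x_{k+1})\ge c_t>0$. Formula (1) also gives $G_k(x_{k+1})\le C\operatorname{tr}\Pi$, with $\Pi$ evaluated at $x_{k+1}$.

If $j$ earlier points lie within distance $a$ of $x_{k+1}$, averaging their sample means shows that $\operatorname{tr}\Pi\le\varpi(a)+C/j$. Choose $a$ and $j$, depending on $t$, so that this contradicts the two bounds on $G_k(x_{k+1})$. Partition $\mathscr X$ into finitely many sets of diameter at most $a$. Each set receives at most $j$ points from stages with $\hat I_k>t$. □

### A.4. Facts About Adaptive Sampling

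Let $\mathbb P_{\beta,\theta}$ be the law of the experiment under parameters $(\beta,\theta)$ and the true $V$. Let $\mathscr F_k$ be generated by the first $k$ batches. To define it for all $k$, continue after termination with batches of size $n_1$ at $x_1$. Below, $Q_k$, $\ell_k$, and the known-trend predictor $y_k^{\beta,\theta}$ use the true matrices $\Lambda_i$.

Each pair $(x_i,n_i)$ is $\mathscr F_{i-1}$-measurable. Given $\mathscr F_{i-1}$, the residuals within batch $i$ are independent of its mean and of $Y$, and their law does not involve $(\beta,\theta)$. Successive Gaussian conditioning therefore gives three facts.

- Under $\mathbb P_{\beta,\theta}$ and given $\mathscr F_k$, the field $Y$ is Gaussian with mean $y_k^{\beta,\theta}$ and the known-trend error covariance.
- Under $\mathbb P_{\beta,\theta}$, the standardized innovations are independent standard normal vectors. Hence $Q_k(\beta,\theta)$ is nondecreasing in $k$ and is chi-squared with $pk$ degrees of freedom.
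- On $\mathscr F_k$, $d\mathbb P_{\beta,\theta}/d\mathbb P_{\beta_0,\theta_0}=\exp\{\ell_k(\beta,\theta)-\ell_k(\beta_0,\theta_0)\}$.

We use two standard bounds (Boucheron et al. 2013). A chi-squared variable with $n$ degrees of freedom exceeds $5n$ with probability at most $e^{-n}$. If $Z$ is a centered Gaussian vector in a Hilbert space, with covariance of trace $I$ and norm $\lambda$, then
$$\mathbb P\big(\big|\|Z\|-\sqrt I\big|>(1+a)\sqrt\lambda\big)\le2e^{-a^2/2}\qquad(a>0).\tag{9}$$

Let $\mathcal E$ be the event that $Q_k(\beta_0,\theta_0)\le5pk$ for $k_1\le k\le\bar k$ and
$$(1-\varepsilon^{1/3})\Lambda_i\preceq\hat\Lambda_i\preceq(1+\varepsilon^{1/3})\Lambda_i\qquad(i\le\bar k).$$
Eigenvalue truncation does not increase the Frobenius distance to $V(x_i)$. Bernstein's inequality therefore bounds the failure probability for each $i$ by $C\exp(-c\varepsilon^{-1/3})$. A union bound shows that $\mathcal E^c$ is negligible.

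### A.5. Proof of Lemma 5

We construct tests and convert them into likelihood bounds, in the manner of Schwartz (1965). The tests use quadratic variations, as in Istas and Lang (1997), applied here to the fitted surface. Constants in this proof may depend on $\delta$.

*Step 1: Test statistics.* Consider nonzero functions $\psi=\Delta^r\phi$ with real $\phi\in C_c^\infty((0,1)^d)$. Put $\hat\psi(\omega)=\int\psi(x)e^{i\omega\cdot x}dx$ and
$$A_\psi(\theta)=\int|\hat\psi(\omega)|^2|\omega|^{-2s}b_\theta(\omega/|\omega|)\,d\omega.$$
This is positive and continuous in $\theta$.

If $\nu=\nu_0$ and $b_\theta\ne b_{\theta_0}$, then some $\psi$ has $A_\psi(\theta)\ne A_\psi(\theta_0)$. To see this, take a real Schwartz function whose transform is supported near two opposite points where $b_\theta-b_{\theta_0}$ has a strict sign. Approximate it by a compactly supported function and rescale into the unit cube. Rescaling multiplies both integrals by the same factor. By compactness, there is a nonempty finite family $\Psi$ such that
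$$|\nu-\nu_0|+\max_{\psi\in\Psi}\Big|\log\frac{A_\psi(\theta)}{A_\psi(\theta_0)}\Big|\ge c\qquad\text{whenever }\|b_\theta-b_{\theta_0}\|_\infty\ge\delta.\tag{10}$$

For small $t$, let $j\in\mathbb Z^d$ range over the $J_t\asymp t^{-d}$ indices with $t(j+(0,1)^d)\subset\mathscr X$. Set $\psi_j(x)=t^{-d/2}\psi(x/t-j)$ and
$$T(u)=\Big(\sum_j(u,\psi_j)^2\Big)^{1/2},\qquad T_\theta^*=\big(J_tt^{2s}A_\psi(\theta)\big)^{1/2}\asymp t^\nu.$$
The seminorm $T$ vanishes on constants and satisfies $T(u)\lesssim\|u\|$. Assumption 2(iii) gives
$$\mathbb E_{\beta,\theta}T(Y)^2=J_t\int|\hat\psi(\omega)|^2g_\theta(\omega/t)\,d\omega=(T_\theta^*)^2\big(1+O(t^\gamma)\big).$$

The covariance matrix of the variables $(Y,\psi_j)$ has norm $O(t^{2s})$. Indeed, let $f=\sum_ja_j\psi_j$ with $\sum_ja_j^2=1$. Then $f=t^{2r}\Delta^r\Phi$, where $f$ and $\Phi$ have bounded $L^2$ norms because the supports are disjoint. Thus
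$$\int|\hat f|^2g_\theta\lesssim\int_{|\omega|\le1/t}(t|\omega|)^{4r}|\omega|^{-2s}|\hat\Phi|^2+t^{2s}\int|\hat f|^2\lesssim t^{2s}.$$

*Step 2: Typical events.* Fix $k_1\le k\le k_2$ and put
$$\bar h=(L/k)^{1/d},\qquad t_k=L^{3/\nu_-}\bar h,\qquad\underline\nu=\min\{\nu,\nu_0\}.$$
Uniformly in $k$, $t_k$ is eventually smaller than any fixed power of $1/L$, and $|\log t_k|\lesssim L$. Furthermore,
$$\varepsilon\le\bar h^{2\nu_0},\qquad L\bar h^{2\underline\nu}\le L^{-5}t_k^{2\underline\nu}.\tag{11}$$

Let $\mathcal A_k(\beta,\theta)\in\mathscr F_k$ be the event that $k\le K$, $Q_k(\beta,\theta)\le5pk$, and
$$|T(y_k^{\beta,\theta})-T_\theta^*|\le L^{-2}t_k^{\underline\nu}\qquad\text{for all }\psi\in\Psi\text{ and }t\in\{t_k,t_k/2\}.$$

On $\{k\le K\}$, Corollary 1 and Lemma 1(b) give $I\lesssim\bar h^{2\underline\nu}$ and $k\lambda\lesssim L\bar h^{2\underline\nu}$ for the known-trend model $\theta$. Apply (9) under $\mathbb P_{\beta,\theta}$, conditionally on $\mathscr F_k$, with $a=\sqrt k$. Apart from an event of probability at most $2e^{-k/2}$, we obtain $\|Y-y_k^{\beta,\theta}\|\lesssim L^{-5/2}t_k^{\underline\nu}$ on $\{k\le K\}$.

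Next apply (9) unconditionally to $T(Y)$, with $a=t^{-d/2}L^{-3}$. This gives $|T(Y)-T_\theta^*|\lesssim L^{-3}t^\nu$, except with probability $2\exp(-t^{-d}L^{-6}/2)$. Together with the chi-squared bound, and with $\alpha=8+3d/\nu_-$, these estimates show that
$$\mathbb P_{\beta,\theta}\big(\{k\le K\}\setminus\mathcal A_k(\beta,\theta)\big)\le\exp(-kL^{-\alpha})\tag{12}$$
for small $\varepsilon$, uniformly in $\beta$, $\theta$, and $k$.

*Step 3: Separation.* Suppose that $\mathcal A_k(\beta,\theta)$ and $\mathcal A_k(\beta_0,\theta_0)$ both occur. The first coordinate of $z$ has bounded model variance, so the two bounds on $Q_k$ imply $|\beta-\beta_0|^2\lesssim k$. By (3), $u=y_k^{\beta,\theta}-y_k^\circ$ agrees on $\mathscr X$ with a function whose squared $H^{\underline\nu+d/2}$ norm is $O(k)$, and $\sum_iu(x_i)^2\lesssim\varepsilon k$. Lemma 1(a) and (11) give $\|u\|^2\lesssim L^{-5}t_k^{2\underline\nu}$.

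It follows that $|T_\theta^*-T_{\theta_0}^*|\lesssim L^{-2}\max\{T_\theta^*,T_{\theta_0}^*\}$. Taking logarithms,
$$2(\nu-\nu_0)\log t+\log\frac{A_\psi(\theta)}{A_\psi(\theta_0)}=O(L^{-2})\qquad(t=t_k,\ t_k/2).$$
Subtracting the two relations gives $|\nu-\nu_0|\lesssim L^{-2}$. The second term is then $O(1/L)$. By (10), $\theta\in\Theta_\delta$ for small $\varepsilon$. The two events are therefore disjoint whenever $\theta\notin\Theta_\delta$.

*Step 4: The likelihood.* Let $\hat\ell_k$ and $\hat Q_k$ be computed with the $\hat\Lambda_i$. All the matrices $\Sigma_\theta$, with either true or estimated noise, have eigenvalues in $[c\varepsilon,Ck]$. Their log determinants are thus $O(kL)$.

On $\mathcal E$, the inequality $\hat\ell_k(\hat\beta_k,\hat\theta_k)\ge\hat\ell_k(\beta_0,\theta_0)$ gives $\hat Q_k(\hat\beta_k,\hat\theta_k)\lesssim kL$. As in Step 3, $|\hat\beta_k-\beta_0|^2\lesssim kL$. Replacing estimated by true noise changes each $\Sigma_\theta$ by a factor $1+O(\varepsilon^{1/3})$ in the semidefinite order. Hence
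$$\ell_k(\hat\beta_k,\hat\theta_k)-\ell_k(\beta_0,\theta_0)\ge-C\varepsilon^{1/3}kL.$$

By Assumption 2(i) and (ii), the entries of $\Sigma_\theta$ are uniformly Lipschitz in $\theta$. On $\mathcal E$ we also have $|z-\beta_0F|\lesssim k$. Thus $\ell_k$ has Lipschitz constant $e^{O(L)}$ on $\{|\beta-\beta_0|\le\bar k\}\times\Theta$. Choose a deterministic net in $\{|\beta-\beta_0|\le\bar k\}\times(\Theta\setminus\Theta_\delta)$, with $e^{O(L)}$ points, whose mesh is at most the reciprocal of this constant. If $\mathcal E$ occurs and $\hat\theta_k\notin\Theta_\delta$, then some net point satisfies
$$\ell_k(\beta,\theta)-\ell_k(\beta_0,\theta_0)\ge-C\varepsilon^{1/3}kL-1.\tag{13}$$

Fix a net point. By a change of measure, Step 3, and (12), the true probability that (13) and $\mathcal A_k(\beta_0,\theta_0)$ both occur is at most
$$e^{C\varepsilon^{1/3}kL+1}\,\mathbb P_{\beta,\theta}\big(\mathcal A_k(\beta_0,\theta_0)\big)\le\exp(-k_1L^{-\alpha}/2).$$
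Since $k_1$ grows faster than every power of $L$, the union over the net and over $k$ is negligible. The events $\mathcal E^c$ and $\bigcup_k\big(\{k\le K\}\setminus\mathcal A_k(\beta_0,\theta_0)\big)$ are also negligible, the latter by (12). □

### A.6. Proof of Theorem 2

It suffices to prove (a) and (c) for small $\delta$ with $C\delta$ in place of $\delta$, where $C$ is independent of $\delta$. Work on the intersection of $\mathcal E$ with the event of Lemma 5.

*Part (b).* The set $\Theta_\delta$ is covered by a bounded number of balls of $\rho$-radius $\eta$ with centers in $\Theta_\delta$. At each center, $\varepsilon^{-d/(2\nu^*)}\asymp\varepsilon^{-d/(2\nu_0)}$. Lemma 4 gives
$$\min\{K,k_2\}\le k_1+C\varepsilon^{-d/(2\nu_0)}<k_2.$$
Thus $K<k_2$ and $K\lesssim\varepsilon^{-d/(2\nu_0)}$. Lemma 1(c), applied under $\hat\theta_{K-1}$ to the stopping inequality, gives the matching lower bound. Finally, $N\asymp K/\varepsilon$.

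*Part (c).* Let $4k_1\le k\le K$. At least $k/2$ active stages lie in $[k_1,k-1]$, so one of these balls contains the estimates from at least $ck$ of them. Lemma 4 gives $h_k\lesssim k^{-1/d}$, and part (b) gives $\varepsilon\lesssim k^{-2\nu_0/d}$. Since $k^{|\hat\nu_k-\nu_0|}\lesssim1$, Lemma 1 implies
$$I_k^\circ\asymp k^{-2\nu_0/d},\qquad\lambda_k^\circ+\hat\lambda_k\lesssim I_k^\circ/k.\tag{14}$$
Lemma 3 therefore applies for small $\varepsilon$. It proves the claim about $\hat P_k$. Because $Q_k(\beta_0,\theta_0)\le5pk$, it also gives
$$\|\hat y_k-y_k^\circ\|^2\lesssim\delta^2I_k^\circ.$$

Apply (9) to $Y-y_k^\circ$, conditionally on $\mathscr F_k$, with $a=k^{1/4}$. Outside a further negligible event, for all these $k$,
$$\big|\|Y-y_k^\circ\|-\sqrt{I_k^\circ}\big|\le(1+k^{1/4})\sqrt{\lambda_k^\circ}\lesssim k^{-1/4}\sqrt{I_k^\circ}.$$
The triangle inequality yields $\mathrm{ISE}_k=(1+O(\delta))I_k^\circ$.

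*Part (a).* For small $\varepsilon$ we have $K-2\ge4k_1$. One point lowers the IMSE by at most $p\lambda$. Hence (14) shows that $I_{K-2}^\circ$, $I_{K-1}^\circ$, and $I_K^\circ$ agree up to a factor $1+O(1/K)$, and that $G_{K-1}(x_K)\lesssim I_K^\circ/K$. The stopping rule gives
$$\hat I_{K-1}-G_{K-1}(x_K)\le\varepsilon<\hat I_{K-2}.$$
By (c), both sides equal $(1+O(\delta))I_K^\circ$, and so does $\mathrm{ISE}_K$.

*Expectations.* On every path $K\le\bar k$ and $N\lesssim\bar k/\varepsilon$. Negligible events therefore do not affect the orders of $\mathbb EK$ and $\mathbb EN$.

The weights of $\hat y_K(x)$ satisfy $\varepsilon|w|^2\lesssim\hat P_K(x,x)\lesssim1$, and $|z-\beta_0F|^2\lesssim KQ_K(\beta_0,\theta_0)$. Hence, on every path,
$$\mathrm{ISE}_K\lesssim\|M\|^2+\varepsilon^{-1}\bar k\,Q_{\bar k}(\beta_0,\theta_0).$$
The second moment of the right side is bounded by a power of $1/\varepsilon$. By Cauchy–Schwarz, a negligible event contributes $o(\varepsilon)$ to $\mathbb E\,\mathrm{ISE}_K$. Since $\delta$ in (a) is arbitrary, $\mathbb E\,\mathrm{ISE}_K/\varepsilon\to1$. □
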